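# SLOW PARAMETER CONVERGENCE OF THE EM ALGORITHM FOR INCOMPLETE NORMAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vaida (2005) proved that a regular EM algorithm converges if the likelihood has compact level sets and isolated stationary points, and the M-step has a unique solution. We ask what speed these conditions guarantee for zero-mean normal data with missing values and unrestricted covariance. For each $p$ divisible by 12 we construct $p$-variate data, with entries $0,\pm1$, that satisfy the conditions and give a single stationary point. From almost every start, the error after $t$ iterations has exact order $t^{-1/(K-2)}$, where $K=2^{p^2/12+1}$. This is nearly the worst possible when the number of missingness patterns is polynomial in $p$: the conditions then imply an error $O(t^{-1/L})$ with $\log L=O(p^2\log p)$. For large $p$, a version with at most $2p^3$ cases has a ball of starts from which EM converges to the maximum likelihood estimate, but needs more than $2^{2^{p^2/12}}$ iterations to find one regression coefficient to a fixed accuracy.

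**Key words and phrases:** EM, Łojasiewicz exponent, lower bound, missing data.

## 1. Introduction

This paper gives lower bounds on the time that the EM algorithm needs to find a maximum likelihood estimate (MLE). Wu (1983) proved convergence of the parameter sequence for unimodal likelihoods. Vaida (2005) replaced unimodality by isolated stationary points and a unique M-step, and illustrated the theorem on a variant of the incomplete normal sample of Murray (1977). Neither theorem gives a rate. We show that very little can be added to them in this respect, even for the textbook algorithm for incomplete normal data, and even if the likelihood is unimodal.

At a maximum with nonsingular observed information, convergence is geometric (Dempster, Laird and Rubin (1977)). It is known that it can be slower otherwise (Horng (1987)). The closest earlier work that we know concerns overfitted normal mixtures. There Dwivedi et al. (2020a, b) analyzed sublinear rates, including a population EM map whose error has order $t^{-1/6}$. For incomplete normal data, Hoşten and Sullivant (2007) counted the stationary points in the bivariate case. We know of no earlier determination of how the worst rate in this model depends on the number $p$ of variables.

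Our main result (Theorem 2) gives a convergence exponent that is exponentially small in the number of parameters, and so in $p^2$. With twelve variables the error already has order $t^{-1/8190}$. Theorem 3 is a non-asymptotic version for data of polynomial size. Theorem 4 shows that, for polynomially many missingness patterns, the order $p^2$ is optimal up to a logarithmic factor.

Two ideas are borrowed. Repeated squaring is the standard way to produce very flat minima of polynomials; see Kollár (1999). The passage from a gradient inequality to an upper bound on the error follows Attouch and Bolte (2009). The work here is to realize about $p^2$ squarings exactly in a normal likelihood, to exclude every other stationary point, and to show that almost no EM sequence avoids the flat direction.

Section 2 fixes the model, and Section 3 states the results. The data are constructed in Section 4. Section 5 treats unknown means and MM, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

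## 2. Preliminaries

There are $n$ independent cases $z\sim N_p(0,\Sigma)$. In each case a subset of the coordinates, its *pattern*, is observed. The parameter space $\Omega$ is the cone of positive definite matrices, of dimension $d=p(p+1)/2$. Let $l$ be the observed-data log-likelihood. We work with
$$\theta=p\Sigma,\qquad F(\theta)=-2l/p+\text{constant}.$$

The EM algorithm treats all unobserved coordinates as missing data. Its transition function is
$$M(\theta)=\frac pn\sum_{\text{cases}}E[zz^T\mid\text{observed part}]=\theta-\frac pn\,\theta\,\nabla F(\theta)\,\theta. \tag{1}$$
The second form follows from the formulas for conditional normal moments. Since $l$ increases by at least as much as the E-step function $Q$,
$$F(\theta)-F(M(\theta))\ge\frac np\left[\operatorname{tr}(\theta^{-1}M(\theta))-\log\det(\theta^{-1}M(\theta))-p\right]. \tag{2}$$
Write $\asymp$ for equality up to positive constant factors. On a compact level set, (1) and (2) give, for some $c>0$,
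$$\|M(\theta)-\theta\|\asymp\|\nabla F(\theta)\|,\qquad F(\theta)-F(M(\theta))\ge c\|\nabla F(\theta)\|^2. \tag{3}$$
Matrix norms are Frobenius norms. For positive definite $V$, put
$$\Delta(V)=\operatorname{tr}V^{-1}+\log\det V-\dim V.$$
This function is nonnegative, vanishes only at $I$, and has compact sublevel sets. Its derivative in the direction $V-I$ is $\|I-V^{-1}\|^2$.

### Regularity conditions

Vaida's conditions R1, R2, R4 and R5 concern openness of $\Omega$, smoothness and common support. They always hold in this model. The others are:

R3: The upper level sets of $l$ are compact subsets of $\Omega$.

R6: The stationary points of $l$ are isolated.

C2: At each stationary point, the M-step has a unique solution.

Here R3 implies C2. If the matrix (1) were singular, then $Q$, and hence $l$, would be unbounded above. If it is nonsingular, it is the unique maximizer of $Q$.

## 3. The Main Results

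The known convergence theory, specialized to this model, is as follows.

**Theorem 1.** (Wu (1983), Vaida (2005)) *Under* R3, *every limit point of an EM sequence is stationary. Under* R3 *and* R6, *every EM sequence converges.*

For $p$ divisible by 12, put
$$N=p^2/12,\qquad K=2^{N+1}.$$

**Theorem 2.** *For every $p$ divisible by 12 there is a $p$-variate data set, with observed entries in $\{-1,0,1\}$ and at most $p^2$ patterns, such that:*

(i) R3 *holds and the MLE $\hat\Sigma$ is the only stationary point, so every EM sequence converges to $\hat\Sigma$;*

(ii) *for Lebesgue-almost every starting value, as $t\to\infty$,*
$$\|\Sigma^{(t)}-\hat\Sigma\|\asymp t^{-1/(K-2)},\qquad l(\hat\Sigma)-l(\Sigma^{(t)})\asymp t^{-K/(K-2)}.$$

Thus the likelihood converges faster than $1/t$ while the parameter barely moves. Theorem 2 is asymptotic in $t$ and does not bound the number of cases. The next result has neither limitation, but applies to a smaller set of starts and does not assert unimodality.

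**Theorem 3.** *There are absolute constants $c,\eta>0$ such that the following holds for all sufficiently large $p$ divisible by 12. There is a data set with at most $2p^3$ cases and observed entries in $\{-1,0,1\}$, which satisfies* R3 *and has a unique MLE $\hat\Sigma$. For every start in a certain ball of radius $p^{-c}$:*

(i) *$\Sigma^{(t)}\to\hat\Sigma$;*

(ii) *$l(\hat\Sigma)-l(\Sigma^{(t)})\le2^{-p}$ for all $t\ge p^c$;*

(iii) *a specified regression coefficient, which is zero under $\hat\Sigma$, is at least $\eta/4$ under $\Sigma^{(t)}$ for all $t\le2^{2^N}$.*

In the other direction, the hypotheses of Theorem 1 do imply a rate.

**Theorem 4.** *Suppose that a $p$-variate data set has at most $P$ patterns and satisfies* R3 *and* R6. *Then every EM sequence approaches its limit with error $O(t^{-1/L})$, where $L=(4pP)^d$.*

Theorems 2 and 4 together locate the best general rate.

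**Corollary 1.** *Consider the $p$-variate data sets that have at most $p^2$ patterns and satisfy* R3 *and* R6. *Let $\alpha_p$ be the supremum of the $\alpha$ for which all their EM sequences have error $O(t^{-\alpha})$. For $p$ divisible by 12,*
$$\frac{p^2}{12}\le\log_2\frac1{\alpha_p}\le\frac{p(p+1)}2\log_2(4p^3).$$
*The same bounds hold if only likelihoods with one stationary point are allowed.*

## 4. The Example

**Coordinates.** Let $p=12R$, $m=6R$ and $G=mR$, so that $N=2G$. Split $z=(x,y)$ into two vectors of length $m$. All variances below are computed with $\theta$ as the covariance matrix. Put
$$\Gamma=\theta_{xx},\qquad B=\theta_{yx}\Gamma^{-1},\qquad\Psi=\theta_{yy}-B\Gamma B^T.$$
The matrices $\Gamma,\Psi$ are positive definite, and $B$ is arbitrary.

Divide the columns of $B$ into $2R$ consecutive triples. For $g=1,\dots,G$, let *cell* $g$ be the following $2\times3$ submatrix. Its rows are $i\equiv g$ and $j\equiv g+1$ modulo $m$, in that order. Its columns are triple number $2\lceil g/m\rceil-1$ if $g$ is odd, and triple number $2\lceil g/m\rceil$ if $g$ is even. As $m$ is even, the cells partition $B$. Write cell $g$ as
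$$B_g=\begin{pmatrix}a_g&1+\varepsilon_{g1}&1+\varepsilon_{g2}\\ \varepsilon_{g3}&b_g&e_g\end{pmatrix},\qquad\varepsilon_{g4}=e_g+a_{g+1}-1,$$
with $a_{G+1}=0$.

We call the $\varepsilon$'s *residuals*. Each involves only one row of $B$, because $e_g$ and $a_{g+1}$ lie in the same row. A residual in row $i$ has the form $B_{i\cdot}\alpha-\alpha_0$, where $\alpha_0\in\{0,1\}$ and $\alpha$ is a 0–1 vector with one or two ones. Within a row, these vectors have disjoint supports. Let $\varepsilon_{(i)}$ be the vector of residuals in row $i$.

Put $u=(a_1,b_1,\dots,a_G,b_G)\in\mathbb R^N$, with the convention $u_{N+1}=u_{N+2}=0$. Then $(\Gamma-I,\Psi-I,\varepsilon,u)$ are global coordinates on $\Omega$. We denote their origin by $\theta^*$ and Euclidean distance in them by $|\cdot|$. We also put
$$\rho=|(\Gamma-I,\Psi-I,\varepsilon)|.$$
The coefficient in Theorem 3 is $u_1=B_{11}$.

Let $A_g$ be the set of columns outside cell $g$, and define
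$$v_{2g-1}=\operatorname{Var}(y_i\mid y_j,x_{A_g}),\qquad v_{2g}=\operatorname{Var}(y_j\mid x_{A_g}).$$
If $E$ is the triple of columns of the cell, both are determined by
$$\operatorname{Var}((y_i,y_j)\mid x_{A_g})=\Psi_{\{i,j\}}+B_g\,[(\Gamma^{-1})_E]^{-1}B_g^T, \tag{4}$$
where a set subscript denotes a principal submatrix. Set $v_k^*=5/2$ for odd $k$, $v_k^*=2$ for even $k$, and $r_k=v_k-v_k^*$. When $\Gamma=\Psi=I$ and $\varepsilon_{g1}=\varepsilon_{g2}=\varepsilon_{g3}=0$,
$$r_{2g-1}=a_g^2+\frac12-\frac{(b_g+e_g)^2}{1+b_g^2+e_g^2},\qquad r_{2g}=b_g^2+e_g^2-1. \tag{5}$$

**The data.** Choose positive even integers $w_0,\dots,w_N$ with $w_{2g}\ge2w_{2g-1}$. A *block* consists of $p$ cases with a common pattern. All observed values not specified below are zero. Take:

1. $w_0$ complete blocks, each containing the $m$ cases in which $x=0$ and $y$ is a coordinate vector.
2. For each $i$, $w_0$ blocks with pattern $(x,y_i)$. Each contains the case $(0,1)$, and the case $(\alpha,\alpha_0)$ for every residual in row $i$.
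3. For each $g$, $w_{2g-1}$ blocks with pattern $(x_{A_g},y_j,y_i)$. In total, $5w_{2g-1}/2$ of their cases have $y_i=1$.
4. For each $g$, $w_{2g}-w_{2g-1}$ blocks with pattern $(x_{A_g},y_j)$. In total, $2w_{2g}$ of their cases have $y_j=1$.

Finally, give each of these blocks a *companion*. If the observed part of $x$ in the block is $x_A$, and $\sum x_Ax_A^T=S$, the companion observes only $x_A$ and has $\sum x_Ax_A^T=2I-S$. By the disjointness of supports, this requires at most $p$ nonzero cases. Each is a coordinate vector or a difference of two coordinate vectors.

There are at most $2+m+2G+2R\le p^2$ patterns, and $n=2p\{(m+1)w_0+\sum_gw_{2g}\}$ cases. We use two choices of weights:

- **Steep weights**, for Theorem 2: $w_k=\omega^k$ for $k\ge1$ and $w_0=\omega^{N+1}$, where $\omega$ is a large even integer.
- **Small weights**, for Theorem 3: $w_{2g-1}=2$, $w_{2g}=4$ and $w_0=p$. Then $n\le2p^3$.

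**Lemma 1.** *With a suitable additive constant,*
$$F=\sum_A\nu_A\Delta(\Gamma_A)+w_0\Big\{\Delta(\Psi)+\sum_i\Big[\Delta(\Psi_{ii})+\frac{|\varepsilon_{(i)}|^2}{\Psi_{ii}}\Big]\Big\}+\sum_{k=1}^Nw_k\Delta(v_k/v_k^*), \tag{6}$$
*where $\nu_A\ge0$, and $\nu_A\ge w_0$ for the full set of columns. Condition* R3 *holds, and $\theta^*$ is the only zero of $F$.*

**The stationary points.** The next two lemmas show that, for steep weights with $\omega$ large, there is only one.

**Lemma 2.** *There is an absolute constant $\eta\in(0,1/2]$ such that, if $w_0\ge w_N/\eta$, the only stationary point with $\rho\le\eta$ and $\max_k|u_k|\le\eta$ is $\theta^*$.*

**Lemma 3.** *Fix $p$ and use the steep weights. If $\theta_\omega$ is any stationary point for the value $\omega$, then $\theta_\omega\to\theta^*$ as $\omega\to\infty$.*

**The flat direction.** For $|s|\le1/2$, define $\gamma(s)\in\Omega$ by taking $\Gamma=\Psi=I$, $\varepsilon_{g1}=\varepsilon_{g2}=\varepsilon_{g3}=0$, $a_1=s$, and
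$$\phi_g=\tfrac12\arcsin(2a_g^2),\qquad(b_g,e_g)=(\sin\phi_g,\cos\phi_g),\qquad a_{g+1}=1-e_g\quad(g<G).$$
By (5), every $r_k$ vanishes on this curve. So does every residual except $\varepsilon_{G4}=e_G-1$. Moreover $1-e_g=T(a_g)$, where
$$T(a)=\frac{a^4}{\cos^2\phi\,(1+\cos\phi)},\qquad\phi=\tfrac12\arcsin(2a^2)\in[0,\pi/12].$$
The ratio $T(a)/a^4$ lies in $[1/2,1]$ and increases with $|a|$. Also $|T'(a)|=2|a|\sin\phi/\cos2\phi\le1/2$. It follows that $\gamma$ has an absolute Lipschitz constant, and that $|u_k|\le|s|$ along it. Writing $T^{\circ G}$ for the $G$th iterate, we have
$$f(s):=F(\gamma(s))=w_0\,T^{\circ G}(s)^2\le w_0|s|^K. \tag{7}$$
The ratio $f(s)/|s|^K$ increases with $|s|$ and has a positive limit at zero.

The last lemma describes EM near this curve. For any $\theta$, let $s=u_1(\theta)$.

**Lemma 4.** *For any weights as above there are $s_0\in(0,1/2]$ and $C\ge2$ such that, on the set $\mathcal T=\{\theta:|s|\le s_0,\ |\theta-\gamma(s)|\le1/C\}$:*

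(a) *$C^{-1}F(\theta)\le|\theta-\gamma(s)|^2+f(s)\le CF(\theta)$;*

(b) *$|M(\theta)-\theta|^2\le C\{F(\theta)-F(M(\theta))\}$;*

(c) *if $F(\theta)\ge2f(s)$, then $F(M(\theta))\le(1-1/C)F(\theta)$.*

*For the small weights and large $p$, one can take $s_0=1/2$ and $C$ equal to a fixed power of $p$.*

By (c), $F$ falls geometrically until it is comparable to its value on the curve. By (b), the little likelihood that is then left to gain limits all further movement.

## 5. Unknown Means and the MM Algorithm

The examples extend to an unknown mean $\mu$. Add to the data the negative of every case. Then
$$l(\mu,\Sigma)=l(0,\Sigma)-\tfrac12\sum_{\text{cases}}\mu_O^T\Sigma_O^{-1}\mu_O,$$
where $O$ is the pattern of the case. Hence every stationary point has $\mu=0$, and uniqueness of the stationary point is preserved.

Start EM with $\mu$ equal to the vector of available-case means, which is zero. By symmetry $\mu$ stays zero, and the covariance iterates are those of Section 3. The lower bounds therefore hold for these starts, with twice as many cases.

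Every EM algorithm is an MM algorithm (Lange, Hunter and Yang (2000)). The examples thus also limit any quantitative form of Vaida's convergence theorem for MM.

## 6. Discussion

A unique M-step and a single stationary point ensure convergence in this model, but they do not ensure a useful speed. Monitoring the likelihood does not repair this. In Theorem 3, a rule that stops when the log-likelihood increment is at most $2^{-p}$ stops after polynomially many iterations, with a regression coefficient that is wrong by a fixed amount.

These are worst-case results. The observed information in our examples is singular, and we make no claim about typical samples. Two questions remain. One is whether the logarithm in Corollary 1 is needed. The other is what happens with arbitrarily many patterns, where Theorem 4 gives only $\log L=O(p^3)$.

## Appendix

**Proof of Lemma 1.** A block with pattern $O$ and sum of outer products $S$ contributes $\log\det\theta_O+\operatorname{tr}(\theta_O^{-1}S)$ to $F$. Factor each density into the density of the observed part of $x$ and the conditional density of the observed part of $y$. In what follows we ignore additive constants.

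The $x$-parts of a block and its companion give $2\Delta(\Gamma_A)$. The conditional parts of the blocks of types 1 and 2 give the second term of (6). Those of types 3 and 4 give, for each $g$,
$$w_{2g-1}\Big(\log v_{2g}+\log v_{2g-1}+\frac5{2v_{2g-1}}\Big)+(w_{2g}-w_{2g-1})\log v_{2g}+\frac{2w_{2g}}{v_{2g}}.$$
This proves (6).

On a sublevel set of $F$, the matrices $\Gamma,\Psi$ range over compact sets of positive definite matrices, and the $v_k$ are bounded. Let $B',B''$ be the rows of cell $g$. By (4),
$$v_{2g}\asymp1+|B''|^2,\qquad v_{2g-1}\asymp\min_\beta\{1+\beta^2+|B'-\beta B''|^2\}. \tag{8}$$
So $B''$ is bounded, and then so is $B'$. This gives R3.

Finally, $F=0$ exactly when $\rho=0$ and all $r_k=0$. Then $e_G=1$, and (5) gives $b_G=a_G=0$. Hence $e_{G-1}=1$, and by induction $u=0$. ∎

**Proof of Lemma 2.** In this proof all implied constants are absolute, and $\eta$ is chosen small in terms of them. By (4), $r_k$ is a fixed smooth function of $B_g$, $\Psi_{\{i,j\}}$ and $(\Gamma^{-1})_E$. It depends on $u$ only through $u_k,u_{k+1},u_{k+2}$. Put $\kappa_k=1$ for odd $k$ and $\kappa_k=2$ for even $k$. Expanding (5) gives
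$$r_k=u_k^2-(\kappa_k+O(\eta))u_{k+1}+O(|u_{k+2}|+\rho), \tag{9}$$
$$\frac{\partial r_k}{\partial u_k}=2u_k+O(\rho),\qquad\frac{\partial r_k}{\partial u_{k+1}}=-\kappa_k+O(\eta),\qquad\frac{\partial r_k}{\partial u_{k+2}}=O(1).$$

Consider a stationary point in the stated region. Let $\lambda_k=w_kr_k/v_k^2$, the derivative of the $k$th term of the last sum in (6) with respect to $v_k$. Put $\lambda_0=\lambda_{-1}=0$. Stationarity in $u_k$ reads
$$\lambda_k(2u_k+O(\rho))=(\kappa_{k-1}+O(\eta))\lambda_{k-1}+O(|\lambda_{k-2}|).$$
Induction on $k$ gives $|\lambda_{k-1}|\le C_0\eta|\lambda_k|$, with $C_0$ absolute, and
$$\lambda_k(2u_k+O(\rho))=\kappa'_k\lambda_{k-1}\quad\text{for some }\kappa'_k\ge1/2. \tag{10}$$
Indeed, the bound on $\lambda_{k-2}$ implies (10), and (10) implies the bound on $\lambda_{k-1}$. In particular, $\sum_k|\lambda_k|\le2|\lambda_N|$.

Now differentiate $F$ in the direction $(\Gamma-I,\Psi-I,\varepsilon)$, with $u$ fixed. The terms $\Delta(\Gamma_A)$ and $\Delta(\Psi_{ii})$ have nonnegative derivatives. A term $\varepsilon^2/\Psi_{ii}$ has derivative $\varepsilon^2/\Psi_{ii}+\varepsilon^2/\Psi_{ii}^2$. So the first two terms of (6) contribute at least $4w_0\rho^2/9$, while the last contributes $O(|\lambda_N|\rho)$. Therefore
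$$\rho=O(|\lambda_N|/w_0)=O(\eta|r_N|).$$
If $r_N=0$, then $\rho=0$ and all $\lambda_k=0$, so the point is $\theta^*$.

Suppose that $r_N\ne0$. We show by downward induction that, for $k=N,\dots,1$,
$$\lambda_k>0,\qquad u_k\ne0,\qquad\max(\rho,|u_{k+1}|)\le2u_k^2. \tag{11}$$
For $k=N$ this follows from $r_N=u_N^2+O(\eta|r_N|)$.

Assume (11) for some $k\ge2$. By (10), $\lambda_{k-1}$ is nonzero and has the sign of $u_k$. The same is then true of $r_{k-1}$. By (9), $r_{k-1}=u_{k-1}^2-\kappa''u_k$ with $\kappa''\ge1/2$. If $u_k<0$, this makes $r_{k-1}$ positive, a contradiction. So $u_k>0$ and $r_{k-1}>0$, whence $\rho\le u_k<2u_{k-1}^2$. This is (11) for $k-1$.

At $k=1$, (10) and (11) contradict $\lambda_0=0$. ∎

**Proof of Lemma 3.** Implied constants may depend on $p$ but not on $\omega$. By (1), a stationary point is a fixed point of $M$. Keeping only the complete cases in (1) shows that $\Psi\succeq(pw_0/n)I$. Hence $\Psi^{-1}$ and all $1/v_k$ are bounded. The derivative of $w_k\Delta(v_k/v_k^*)$ with respect to $\log v_k$ is thus
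$$w_k(1-v_k^*/v_k)=O(w_k)=o(w_0).$$

A conditional variance is a minimum of quadratic forms in $\theta$. So its logarithm has derivative at most $\zeta$ in absolute value along any direction with $-\zeta\theta\preceq\dot\theta\preceq\zeta\theta$. In terms of $\Gamma,\Psi,B$, one may take
$$\zeta=\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|+\|\Psi^{-1/2}\dot\Psi\Psi^{-1/2}\|+\|\Psi^{-1/2}\dot B\Gamma^{1/2}\|.$$

*Step 1: $\rho\to0$.* Stationarity in the direction $\dot\Gamma=\Gamma-I$ gives
$$w_0\|I-\Gamma^{-1}\|^2\le o(w_0)\|I-\Gamma^{-1}\|,$$
so $\Gamma\to I$. Stationarity in each residual then gives $\varepsilon_{(i)}/\Psi_{ii}\to0$.

Next take $\dot\Psi=\Psi-I$ and $\dot B=B/2$. This is the sum of a rescaling of $y$, along which $\log v_k$ has derivative 1, and the direction $\dot\Psi=-I$, for which $\zeta=O(1)$. The last sum in (6) therefore has derivative $o(w_0)$. For a residual $\varepsilon=B_{i\cdot}\alpha-\alpha_0$, the derivative of $\varepsilon^2/\Psi_{ii}$ is
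$$\alpha_0\varepsilon/\Psi_{ii}+\varepsilon^2/\Psi_{ii}^2=o(1).$$
The terms $\Delta(\Psi_{ii})$ have nonnegative derivatives, so $\|I-\Psi^{-1}\|^2=o(1)$. Thus $\Psi\to I$, and then $\varepsilon\to0$.

*Step 2: a derivative bound.* We claim that, for all $h,k$,
$$(1+|u_k|)\,\partial\log v_h/\partial u_k=O(1). \tag{12}$$
Consider cell $g$. By Step 1 and (8), $v_{2g}\asymp1+b_g^2+e_g^2$. Its derivatives in $b_g,e_g$ are $O(v_{2g}^{1/2})$.

Put $v=v_{2g-1}$. The first entry of $B'-\beta B''$ is $a_g-\beta\varepsilon_{g3}$, so (8) gives
$$v\asymp1+a_g^2\asymp\operatorname{Var}(y_i\mid x_{A_g}).$$
By the Cauchy–Schwarz inequality, the value $\hat\beta$ that minimizes $\operatorname{Var}(y_i-\beta y_j\mid x_{A_g})$ is $O((v/v_{2g})^{1/2})$. Also $|B'-\hat\beta B''|=O(v^{1/2})$. Differentiating the minimum shows that $\partial v/\partial a_g=O(v^{1/2})$, and that the derivatives of $v$ in $b_g,e_g$ are $O(v/v_{2g}^{1/2})$. Since $e_g=1-a_{g+1}+o(1)$, (12) follows.

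*Step 3: $u\to0$.* Only $v_k,v_{k-1},v_{k-2}$ depend on $u_k$. Stationarity in $u_k$ and (12) give
$$(1+|u_k|)\Big(1-\frac{v_k^*}{v_k}\Big)\frac{\partial\log v_k}{\partial u_k}=O(1/\omega). \tag{13}$$
Suppose that $u_{k+1},u_{k+2}\to0$, as is true for $k=N$. By (4) and (5), $v_k$ is a quadratic polynomial in $u_k$ whose coefficients tend to those of $v_k^*+u_k^2$. Along a subsequence with $u_k\to\bar u\in[-\infty,\infty]$, the left side of (13) tends to
$$2(1+|\bar u|)\bar u^3/(v_k^*+\bar u^2)^2,$$
read as $\pm2$ at $\pm\infty$. Hence $\bar u=0$, and downward induction on $k$ finishes the proof. ∎

**Proof of Lemma 4.** Let $\Phi(\theta)=(\Gamma-I,\Psi-I,\varepsilon,r)$. By (6), $F=H\circ\Phi$, where $H(0)=0$, $\nabla H(0)=0$, and $\nabla^2H(0)$ is bounded below by an absolute positive multiple of the identity.

Here $\lesssim$ and $\asymp$ hide factors that depend on the data. For the small weights, all these factors are bounded by fixed powers of $p$. Indeed, near $\gamma$ the matrices $\Gamma,\Psi$ are close to $I$ and the entries of $B$ are bounded. This gives polynomial bounds on $\theta$ and $\theta^{-1}$, and on the first three derivatives of $\Phi$, of $H$ near zero, and of the change of coordinates in either direction.

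Put $h=\theta-\gamma(s)$, in the coordinates of Section 4. We need $|h|+f(s)^{1/2}$ to be smaller than the reciprocal of a factor of this kind. In general this is arranged by increasing $C$ and decreasing $s_0$. For the small weights and large $p$, $s_0=1/2$ suffices, because $f(s)\le p2^{-K}$.

Let $\Phi^\circ$ be $\Phi$ without the component $\varepsilon_{G4}$, so that $\Phi^\circ(\gamma(s))=0$. We claim that
$$|\xi|\lesssim|D\Phi^\circ(\gamma(s))\xi|\quad\text{whenever $\xi$ has zero $u_1$-component}. \tag{14}$$
Call the right side $\sigma$, and denote derivatives along $\xi$ by dots. The components of $\xi$ for $\Gamma$, $\Psi$ and all residuals except $\varepsilon_{G4}$ are at most $\sigma$.

By (5), the Jacobian of $(r_{2g-1},r_{2g})$ with respect to $(b_g,e_g)$ has bounded entries, and its determinant has absolute value $2\cos2\phi_g\ge\sqrt3$. Solving the linearized equations gives, with absolute constants,
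$$\dot b_g=O(|\dot a_g|+\sigma),\qquad\dot e_g=-T'(a_g)\dot a_g+O(\sigma).$$
For $g<G$ we also have $\dot a_{g+1}=-\dot e_g+O(\sigma)$. Since $\dot a_1=0$ and $|T'|\le1/2$, all these derivatives are $O(\sigma)$. This includes $\dot\varepsilon_{G4}=\dot e_G$, and proves (14).

Taylor's formula and (14) give $|h|\lesssim|\Phi^\circ(\theta)|\le|\Phi(\theta)|$. We also have $F\asymp|\Phi|^2$ and $|\Phi(\theta)-\Phi(\gamma(s))|\lesssim|h|$. Together these give (a).

The gradient of $F$ is small on $\mathcal T$, so $M(\theta)$ is close to $\theta$ by (1). Then (1) and (2) give
$$|M(\theta)-\theta|^2\asymp|\nabla F(\theta)|^2\lesssim F(\theta)-F(M(\theta)), \tag{15}$$
which includes (b).

Finally, $\nabla^2F$ differs from $D\Phi^T\nabla^2H\,D\Phi$ by a matrix of norm $\lesssim|\Phi|$. By (14), $F$ is therefore convex on the segment from $\gamma(s)$ to $\theta$. Hence
$$F(\theta)-f(s)\le|\nabla F(\theta)|\,|h|\lesssim|\nabla F(\theta)|\,F(\theta)^{1/2}.$$
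If $F(\theta)\ge2f(s)$, this gives $F(\theta)\lesssim|\nabla F(\theta)|^2$, and (c) follows from (15). ∎

In the remaining proofs, $F_t=F(\theta^{(t)})$ and $s_t=u_1(\theta^{(t)})$. We use two further facts. The first is the inequality of Bochnak and Łojasiewicz (1971): if $F$ is real analytic near $\bar\theta$ and $F(\bar\theta)=0$, then near $\bar\theta$,
$$|F(\theta)|\le\text{const}\cdot\|\theta-\bar\theta\|\,\|\nabla F(\theta)\|. \tag{16}$$
The second is elementary. For a nonnegative sequence and $c,a>0$,
$$F_t-F_{t+1}\ge cF_t^{1+a}\ \text{ for all large }t\quad\Longrightarrow\quad F_t=O(t^{-1/a}), \tag{17}$$
because $F_t^{-a}$ increases by at least $ca$ at each step while $F_t>0$.

**Proof of Theorem 2.** Use the steep weights. For $\omega$ large, Lemmas 1–3 and Theorem 1 give (i). Every EM sequence eventually stays in $\mathcal T$. There, Lemma 4(a) and $f(s)\asymp|s|^K$ give
$$|s|\le|\theta-\theta^*|=O(F(\theta)^{1/K}). \tag{18}$$

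*The upper bound.* By (16) and (18), $\|\nabla F\|\ge cF^{1-1/K}$ near $\theta^*$. Now (3) and (17) give $F_t=O(t^{-K/(K-2)})$. By (18), $|\theta^{(t)}-\theta^*|=O(t^{-1/(K-2)})$.

*The lower bound.* Call a sequence *fast* if $F_t\ge2f(s_t)$ for all large $t$. By Lemma 4(c) and (18), a fast sequence has error $O(q^t)$, where $q=(1-1/C)^{1/K}<1$.

Consider a sequence that is not fast. At any large $t$ with $F_t<4f(s_t)$, we have $s_t\ne0$, and Lemma 4(b) gives
$$|s_{t+1}-s_t|=O(|s_t|^{K/2})=o(|s_t|).$$
So $f(s_{t+1})/f(s_t)$ is close to 1. Distinguishing whether or not $F_t\ge2f(s_t)$, we obtain
$$F_{t+1}\le\max\{2,\,4(1-1/C)\}f(s_t)<4f(s_{t+1}).$$
Thus $F_t<4f(s_t)$ for all large $t$, and $s_{t+1}/s_t\to1$.

For large $t$, let $t'<t$ be the last time with $|s_{t'}|\ge2|s_t|$. Then $t'\to\infty$ with $t$, so eventually $|s_{t'}|\le3|s_t|$. The Cauchy–Schwarz inequality and Lemma 4(b) give
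$$s_t^2\le(s_t-s_{t'})^2\le(t-t')\,CF_{t'}=O(t|s_t|^K).$$
Hence $|s_t|\ge ct^{-1/(K-2)}$. With (18), this gives both lower bounds in (ii).

*Fast sequences start in a null set.* Work in matrix coordinates and let $J=DM(\theta^*)$. By (1),
$$Jh=h-\frac pn\,\theta^*\,(\nabla^2F(\theta^*)h)\,\theta^*.$$
So $J$ is self-adjoint for the inner product $\operatorname{tr}(\theta^{*-1}h\,\theta^{*-1}h')$, which we use from now on. By Lemma 4(a), the Hessian is positive semidefinite with a one-dimensional kernel. Hence 1 is a simple eigenvalue of $J$, and it is the largest.

All eigenvalues of $J$ are positive. To see this, recall that $J=I_{\rm com}^{-1}I_{\rm mis}$ (Dempster, Laird and Rubin (1977)). Here $I_{\rm com}$ is the complete-data information, and $I_{\rm mis}$ is the Fisher information of the law of the missing data given the observed data.

The companions of the type 3 blocks observe only $x_A$, with $A=A_g$, and include all coordinate vectors. Their conditional laws have natural parameters $(\Sigma^{-1})_{DD}$ and $(\Sigma^{-1})_{DA}x_A$, up to constant factors, where $D$ is the set of missing coordinates. A null direction of $I_{\rm mis}$ must therefore leave the rows $D$ of $\Sigma^{-1}$ unchanged to first order. As $g$ varies, these sets $D$ cover all coordinates. So $I_{\rm mis}$ is positive definite.

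Choose $q'<1$ larger than $q$ and than the second eigenvalue of $J$. Split the difference of two points as $h^\parallel+h^\perp$, along and orthogonal to the top eigenvector. On a small ball $U$ about $\theta^*$, $DM$ is uniformly close to $J$. So if two points of $U$ satisfy $\|h^\perp\|\le\|h^\parallel\|$, the difference $h_+$ of their images satisfies
$$\|h_+^\perp\|\le q'\|h^\parallel\|\le\|h_+^\parallel\|.$$

Let $Z$ be the Borel set of starts whose sequences stay in $U$ and have error $O(q^t)$. Suppose that two distinct points of $Z$ lay on a line parallel to the top eigenvector. Their iterates would then be at least a constant times $(q')^t$ apart, which is impossible. By Fubini's theorem, $Z$ is null.

The map $M$ is analytic on the connected set $\Omega$, and $\det J\ne0$. So $M$ is a local diffeomorphism outside a null set, and preimages of null sets are null. All fast sequences start in $\bigcup_tM^{-t}(Z)$, which is therefore null. ∎

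**Proof of Theorem 3.** Use the small weights. Lemma 1 gives R3 and uniqueness of the MLE. Take $\eta$ from Lemma 2, with $p\ge4/\eta$. Take $s_0=1/2$ and the polynomial $C$ from Lemma 4. In this proof, $o(\cdot)$ refers to $p\to\infty$.

Start within distance $p^{-c_1}$ of $\gamma(\eta/2)$. For a large enough absolute $c_1$, Lemma 4(a) and (7) give $C^2F_0^{1/2}=o(1)$. This set of starts contains a ball of inverse polynomial radius in the entries of $\Sigma$.

While the iterates are in $\mathcal T$, they lie within $(CF_0)^{1/2}=o(1/C)$ of $\gamma(s_t)$. Their steps obey the same bound. Since $\gamma$ is Lipschitz, they cannot leave $\mathcal T$ before $|s_t|$ exceeds $0.7\eta$. We show that this never happens.

Let $t_1\le\infty$ be the first time with $F_t<2f(s_t)$. By Lemma 4(b) and (c), the distance traveled up to time $t_1$ is at most
$$\sum_{t\ge0}\{C(1-1/C)^tF_0\}^{1/2}\le2C(CF_0)^{1/2}=o(1).$$
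So $0.4\eta\le s_t\le0.6\eta$ for $t\le t_1$. For $t\ge t_1$, Lemma 4(a) gives
$$f(s_t)\le CF_{t_1}\le2Cf(0.6\eta).$$
Since $f(s)/|s|^K$ increases with $|s|$, we get $|s_t|\le0.6\eta(2C)^{1/K}\le0.7\eta$. The sequence thus stays in $\mathcal T$.

Its limit points are stationary by Theorem 1. They satisfy $\rho=o(1)$ and $\max_k|u_k|\le0.7\eta+o(1)$. Lemma 2 now gives (i).

By (7) and Lemma 4(c),
$$F_t\le\max\{(1-1/C)^tF_0,\ 2p2^{-K}\}.$$
Since $l(\hat\Sigma)-l(\Sigma^{(t)})=pF_t/2$, this gives (ii).

Finally, for $t_1\le t\le2^{K/2}$, the Cauchy–Schwarz inequality and Lemma 4(b) give
$$(s_t-s_{t_1})^2\le2^{K/2}CF_{t_1}\le2pC\,2^{-K/2}=o(1).$$
So $s_t\ge\eta/4$ for all $t\le2^{K/2}=2^{2^N}$, which is (iii). ∎

**Proof of Theorem 4.** By Theorem 1, the sequence has a limit $\bar\theta$, which is an isolated stationary point. Normalize $F(\bar\theta)=0$. We may assume that all $F_t>0$, since otherwise the sequence is eventually constant by (3).

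Multiply $\nabla F$ by $\prod_O(\det\theta_O)^2$, the product being over the distinct patterns. The entries become polynomials of degree less than $2pP$. Their sum of squares has degree less than $4pP$ and has an isolated zero at $\bar\theta$.

Gwoździewicz (1999) proved that a real polynomial of degree $k$ in $d$ variables with an isolated zero at $\bar\theta$ is at least $c\|\theta-\bar\theta\|^{(k-1)^d+1}$ in absolute value near $\bar\theta$. Hence $\|\nabla F\|\ge c\|\theta-\bar\theta\|^L$ there. Combining this with (16) gives
$$\|\nabla F(\theta^{(t)})\|\ge cF_t^{L/(L+1)}$$
for large $t$. By (3) and (17), $F_t=O(t^{-(L+1)/(L-1)})$.

By (3) and the concavity of $x^{1/(L+1)}$,
$$\|\theta^{(t+1)}-\theta^{(t)}\|=O\Big(\frac{F_t-F_{t+1}}{\|\nabla F(\theta^{(t)})\|}\Big)=O\big(F_t^{1/(L+1)}-F_{t+1}^{1/(L+1)}\big).$$
Summing from $t$ onward gives $\|\theta^{(t)}-\bar\theta\|=O(F_t^{1/(L+1)})=O(t^{-1/(L-1)})$, which implies the stated bound. ∎
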